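# Domain Filtering below the Optimal Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The survey of Debruyne and Bessière lists five filtering algorithms as optimal in worst case time. They enforce arc consistency, restricted path consistency (RPC), path inverse consistency (PIC), Max-RPC and path consistency. The bound $O(end^3)$ for singleton arc consistency (SAC) was later called optimal too. We show, using fast matrix multiplication, that all these bounds except the first can be beaten. Consider a binary network with $n$ variables, $e$ constraints, $c$ triangles and domains of size $d$. We enforce PIC and Max-RPC deterministically in time $O(en+ed^2+cd^{2.5+\varepsilon})$. Our other algorithms are randomized and always correct, with bounds on the expected time. We enforce strong path consistency in time $n^3d^3/2^{\Omega(\sqrt{\log d})}$ and SAC in time $end^3/2^{\Omega(\sqrt{\log d})}$. We decide whether SAC holds in time $O(end^{2.63})$, and enforce it in time $O(end^{2.63}r^{3/8})$ when it takes $r$ passes over the values. If $n\ge d$, we enforce RPC in $O(n^3d^{1.9999})$ operations, an improvement on dense constraint graphs. All the improvements are asymptotic.

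## 1. Introduction

Filtering techniques remove from a constraint network values that belong to no solution. A stronger local consistency removes more values but takes longer to enforce, so the choice of a filtering depends on both its pruning power and its cost. Debruyne and Bessière (2001) compared the main domain filtering consistencies on these two criteria. Their table of complexities marks five algorithms as optimal in worst case time. Later algorithms for these consistencies use less space or avoid redundant work, but they keep the same time bounds.

For arc consistency, optimality has a simple reason: $O(ed^2)$ is the size of the input. The other bounds exceed this size. They count the triples of values that an algorithm visits when it looks for each missing value separately. Matrix multiplication treats many triples at once, so it is not surprising that it can *check* path consistency quickly. The difficulty is propagation. Deletions can come one at a time, each known only when the previous one has been processed, and a matrix product after each of them is far too expensive.

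In this paper we ask whether these bounds are really needed to *enforce* the consistencies, and we show that they are not. For PIC and Max-RPC we lower the exponent of $d$. We do the same for RPC on dense networks with $n\ge d$, and for SAC when the number of passes is at most $d^{1-\varepsilon}$. For strong path consistency and SAC on arbitrary networks, we gain a factor that exceeds every power of $\log d$. The bound $O(n^3d^3)$ for path consistency dates from the 1980s.

## 2. Definitions and Notations

A binary *constraint network* (CN) $P$ has $n$ variables, a domain $D_i\subseteq[d]=\{1,\dots,d\}$ for each variable $i$, and $e$ constraints $C_{ij}$ given as Boolean matrices. We assume that $d\ge2$, that $n\ge3$, and that every variable is constrained, so $n\le 2e$. A *triangle* is a 3-clique of the constraint graph, and $c$ is the number of triangles.

A *support* of $(i,a)$ on $C_{ij}$ is a value $b\in D_j$ such that $C_{ij}(a,b)$. A *witness* in $k$ of the pair $((i,a),(j,b))$ is a value $w\in D_k$ compatible with both. A CN is *arc consistent* (AC) if its domains are non empty and each value has a support on each of its constraints. An arc consistent CN is:

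- *RPC* if, whenever $b$ is the only support of $(i,a)$ on $C_{ij}$, this pair has a witness in every $k$ that forms a triangle with $i$ and $j$;
- *PIC* if, for each $(i,a)$ and each triangle $\{i,j,k\}$, some support of $(i,a)$ in $D_j$ forms with it a pair that has a witness in $k$ (this is Property 1 of Debruyne & Bessière, 2001);
- *Max-RPC* if, for each $(i,a)$ and each $C_{ij}$, one support does so for all these $k$ simultaneously;
- *SAC* if, for each $(h,a)$, the network $P|_{D_h=\{a\}}$ has an arc consistent sub-domain;
- *strongly path consistent* (strong PC) if each allowed pair has a witness in every third variable, missing constraints being universal.

To *enforce* a consistency is to compute the largest sub-domain on which it holds, or to find that there is none. For strong PC, pairs are also removed from the constraints.

Time is measured on a random access machine with words of $O(\log nd)$ bits. The notation $\tilde O$ hides powers of $\log d$, and $\varepsilon>0$ is an arbitrary constant. We write $M(x,y,z)$ for the time needed to multiply an $x\times y$ matrix by a $y\times z$ matrix, with integer entries of $O(\log d)$ bits. We use the following results.

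**(M1)** We fix $\omega\in[2,3)$ such that $M(m,m,m)=O(m^\omega)$. One can take $\omega=2.372$ (Alman et al., 2025), and indeed any $\omega>9/4$ (OpenAI, 2026).

**(M2)** $M(d,\lceil\sqrt d\rceil,d)=O(d^{2+\varepsilon})$. See Alman, Nogler, and Vassilevska Williams (2026, Equation 1.1) and the references there.

**(M3)** $M(N,N^{0.17},N)=\tilde O(N^2)$ for $N\le d$ (Coppersmith, 1982).

**(M4)** Let $X$ and $Y$ be 0/1 matrices of sizes $N\times d$ and $d\times N$. If $N\ge d^{18}$, they can be preprocessed in time $O(N^2/d^{0.063})$ so that any entry of $XY$ can then be computed in time $O(d^{0.437})$ (Alman & Vassilevska Williams, 2026, Theorem 3). If $N\ge d^2$, this can be done with costs $O(N^{1.9997334})$ and $O(N^{0.4997334})$ (Alman, Nogler, & Vassilevska Williams, 2026, Corollary 1.2). When we use this second statement, we count its field operations at unit cost.

## 3. The Bounds Studied

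Table 1 compares the known bounds with ours. We review their origin and the techniques we borrow.

| Task | Known bound | This paper |
|---|---|---|
| Enforce AC | $O(ed^2)$ | unchanged |
| Enforce RPC, $n\ge d$ | $O(en+ed^2+cd^2)$ | $O(n^3d^{1.9999})^\dagger$ |
| Enforce PIC or Max-RPC | $O(en+ed^2+cd^3)$ | $O(en+ed^2+cd^{2.5+\varepsilon})$ |
| Decide SAC | $O(end^3)$ | $O(end^{2.63})^\dagger$ |
| Enforce SAC, $r$ passes | $O(end^3)$ | $O(end^{2.63}r^{3/8})^\dagger$ |
| Enforce SAC | $O(end^3)$ | $end^3/2^{\Omega(\sqrt{\log d})\ \dagger}$ |
| Enforce strong PC | $O(n^3d^3)$ | $n^3d^3/2^{\Omega(\sqrt{\log d})\ \dagger}$ |

Table 1: Worst case time complexities. A dagger marks the expected time of a randomized algorithm that never errs.

**Arc and path consistency** The bounds $O(ed^2)$ and $O(n^3d^3)$ are due to Mohr and Henderson (1986), with a correction by Han and Lee (1988). We use their counters, and the idea of keeping a single current support (Bessière, 1994). Bitwise implementations (e.g., Lecoutre & Vion, 2008) gain a factor of at most the word length.

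**RPC, PIC and Max-RPC** The known bounds are those of Debruyne and Bessière (1997) and Debruyne (2000). Later Max-RPC algorithms remain at least cubic in $d$ (Balafoutis et al., 2010). Our algorithm for PIC and Max-RPC delays updates until they fill a rectangular product. This is a standard technique for dynamic matrix problems (Sankowski, 2004) and for vertex elimination in graphs (Kratsch & Spinrad, 2006; Nogler, Totschnig, & Vassilevska Williams, 2026).

**Singleton arc consistency** The bound $O(end^3)$ is obtained by keeping one copy of the domains for each value (Bessière & Debruyne, 2005; Bessière et al., 2011). We keep these copies. The new problem is that they lose different values in different orders. We solve it with randomly chosen supports, computed by the witness method of Seidel (1995).

**Online products** Larsen and Williams (2017) gained a factor $2^{\Omega(\sqrt{\log d})}$ on online Boolean matrix-vector products by remembering sparse submatrices. Section 6 builds on this idea and on the counting polynomial of Chan and Williams (2021). Calling their algorithm after each deletion would be too slow. We need instead to list a few sparse intersections, at a cost proportional to their number.

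## 4. PIC, Max-RPC and RPC

### 4.1 Delayed Counters

**Property 1** *Let $\{i,j,k\}$ be a triangle and $1\le K\le d$. While $D_k$ loses values, the number of witnesses in $k$ of any pair of values of $i$ and $j$ can be obtained in time $O(K)$, for a total maintenance time $O((d/K)\,M(d,K,d))$.*

**Proof** These numbers are the entries of the integer product $C_{ik}C_{kj}$, with the inner index restricted to $D_k$. We compute it initially by $\lceil d/K\rceil$ rectangular products. Deleted values are put in a list. When the list has $K$ elements, one rectangular product subtracts their contribution and the list is emptied. A query reads the stored entry and subtracts the witnesses that are in the list. □

**Theorem 1** *PIC and Max-RPC can be enforced deterministically in time $O(en+ed^2+cd^{2.5+\varepsilon})$.*

**Proof** List the triangles in time $O(en)$. A *demand* is a tuple $(i,a,j,T)$, where $C_{ij}$ is a constraint and each variable of $T$ forms a triangle with $i$ and $j$. A value $b\in D_j$ *meets* the demand if it supports $(i,a)$ and the pair has a witness in every $k\in T$. For Max-RPC, we take for $T$ the set of all such variables. For PIC, we take the empty set and each singleton. In both cases, the consistency holds on non empty domains iff the demands of all remaining values are met. There are $O((e+c)d)$ demands, and the sizes of their sets $T$ sum to $O(cd)$.

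Each demand tries the values $b$ in increasing order until one meets it. By Property 1, a try costs $O(1+|T|K)$. The demand then stores $b$ and, for each $k\in T$, the exact number of witnesses. If no value is left to try, the demand is dropped and $(i,a)$ is queued for deletion.

When a queued value $(k,w)$ is deleted, we first update the structures of Property 1. We then visit each demand with $k\in T$ or $j=k$, and in constant time we update its counter or check whether $b=w$. A demand that is no longer met by $b$ resumes its search after $b$.

Domains only shrink, so a rejected value never meets the demand later. Hence a queued value belongs to no sub-domain on which the consistency holds. When the queue is empty, all demands of the remaining values are met. This proves correctness.

A demand makes at most $d$ tries and is visited at most $(1+|T|)d$ times. The total time is therefore
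$$O\big(en+ed^2+cd^2K+c\,(d/K)\,M(d,K,d)\big).$$
Take $K=\lceil\sqrt d\rceil$ and apply (M2). □

A polynomial gain does not depend on recent results. Using only square products and $K=\lceil d^{1/(4-\omega)}\rceil$, the algorithm of Strassen (1969) already gives the exponent $2.84$.

### 4.2 Random Witnesses

RPC examines only $O(d)$ pairs per triangle, so it cannot afford a table of $d^2$ counters. We use instead the familiar fact that a random element of a shrinking set is seldom lost.

**Property 2** *Let $W_0\supseteq\dots\supseteq W_m$ be fixed subsets of $[d]$. For each $s<m$ with $W_s\ne\emptyset$, let $w_s$ be uniformly distributed in $W_s$. The expected number of $s$ such that $w_s\notin W_{s+1}$ is at most $1+\ln d$.*

**Proof** The probability for $s$ is $(|W_s|-|W_{s+1}|)/|W_s|$, which is at most $\sum_{x=|W_{s+1}|+1}^{|W_s|}1/x$. These ranges are disjoint subsets of $[d]$. □

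The sets must not depend on the random choices. We ensure this in the same way throughout the paper. After each deletion, our algorithms find *exactly* the objects that have become deletable, and they queue them, each at most once, in a fixed order. The sequence of deletions is then determined by the input. Randomness affects only the running time.

**Theorem 2** *RPC can be enforced in $O(n^3d^{1.9999})$ expected operations if $n\ge d$, and in expected time $O(n^3d^{1.98})$ if $n\ge d^{17}$.*

**Proof** Let $N=nd$. By (M4), a product of sizes $N\times d$ and $d\times N$ can be preprocessed at cost $O(N^2/d^\gamma)$ and queried at cost $O(d^{1-\gamma})$. For $n\ge d^{17}$ this holds with $\gamma=0.063$. For $n\ge d$ it holds with $\gamma=0.00053$, by cutting the product into tiles of side $d^2$.

Let $\lambda=\lceil d^{\gamma/3}\rceil$, and cut $[d]$ into $\lambda$ blocks of at most $\lceil d/\lambda\rceil$ values. For a variable $k$ and a block $J$, define an $N\times d$ matrix $X_{k,J}$. Its entry in row $(i,a)$ and column $w$ is 1 if $i$ is a neighbor of $k$, $w\in J\cap D_k$ and $C_{ik}(a,w)$, and it is 0 otherwise. The product $X_{k,J}X_{k,J}^{\mathsf T}$ counts witnesses in $J$. We preprocess the $\lambda$ products of $k$ initially and after every $\lceil d/\lambda\rceil$ deletions from $D_k$. Over all variables this costs $O(n\lambda^2N^2/d^\gamma)=O(n^3d^{2-\gamma/3})$.

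We can now draw a uniform witness in $k$ of any pair, or find that there is none. We query the $\lambda$ counts and correct them for the deletions made since the last preprocessing. We then choose a block with probability proportional to its count, scan it, and choose one of its witnesses uniformly. This costs $O(\lambda d^{1-\gamma}+d/\lambda)=O(d^{1-\gamma/3})$.

The algorithm maintains the number of supports of each value on each constraint. When this number first equals 1, it finds the support by a scan. Both tasks take total time $O(ed^2)$. From then on it keeps a uniform witness of this pair in each third variable of a triangle. The pair is recorded in a list attached to the witness, and a new witness is drawn when that one is deleted. A value is queued when it has no support on a constraint, or when one of its pairs has no witness in a third variable. These are exactly the deletions required by RPC.

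At most $6cd$ witnesses are kept. By induction, each is at every moment uniform among the remaining witnesses of its pair. By Property 2, each is drawn $O(\log d)$ times in expectation. Since $c\le n^3$ and $ed^2\le n^3d$, the total is $O(n^3d^{2-\gamma/3}\log d)$. □

This improves on $O(cd^2)$ when $c=\Theta(n^3)$.

## 5. Singleton Tests

We first enforce AC. A *pass* then deletes simultaneously all the values $(h,a)$ such that $P|_{D_h=\{a\}}$ has no arc consistent sub-domain, $P$ being the current network. SAC is enforced by repeating passes until one deletes nothing or empties a domain. Let $r$ be the number of passes.

We organize the passes as follows. Each value $(h,a)$ has a *test* $t$, with its own copy $D^t$ of the domains and its own queue, initially $D_h\setminus\{a\}$. The test removes queued values from $D^t$ one at a time, and queues the values that lose their last support on a constraint. The pass ends when all queues are empty. A test with an empty domain has *failed*. It is discarded, and its value is deleted from $P$ and queued in all other tests.

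This is correct because a value that AC removes from a network is also removed from any network with smaller domains. Handling the copies and queues takes time $O(n^2d^2)=O(end^2)$. It remains to detect the loss of last supports.

A *snapshot* for a test $t$ and a variable $j$ records, for each neighbor $i$ of $j$ and each value $(i,a)$, the number of its supports in $D_j^t$. If this number is positive, it also records a uniformly drawn support.

**Property 3** *Snapshots for $q\le d$ tests and the same variable $j$ can be computed in expected time $O(d^2q^{\omega-2}\log^2d)$ per neighbor of $j$.*

**Proof** The counts are the product of the $q\times d$ incidence matrix of the sets $D_j^t$ by $C_{ji}$. This takes $O((d/q)^2)$ square products of order $q$.

For each $\ell=1,\dots,\lceil\log_2d\rceil+1$, make $O(\log d)$ independent trials. A trial keeps each element of $[d]$ with probability $2^{-\ell}$. Two more products give, for each test and each value, the number of kept supports and their sum. If the number is 1, the sum is a support. We use the first trial in which this happens. By symmetry, the support obtained is uniform.

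If there are $m\geq 1$ supports, one of the rates $p$ lies in $(1/(4m),1/(2m)]$. A trial at this rate succeeds with probability $mp(1-p)^{m-1}\ge1/8$. So all trials fail with probability at most $1/d$, and in that case we draw a support by a scan. □

**Theorem 3** *Let $\theta=(3-\omega)/2$. SAC can be enforced in expected time $O(end^{3-\theta}r^\theta\log^2d)$, without knowing $r$. In particular, it can be enforced in expected time $O(end^{2.63}r^{3/8})$, and whether a CN is SAC can be decided in expected time $O(end^{2.63})$.*

**Proof** *Using a snapshot.* Each snapshot has a *budget* $K$ and serves for the next $K$ removals from $D_j^t$, possibly over several passes. We keep the list of these removals, and we group the values $(i,a)$ by their drawn support. A value needs no attention while that support remains. When it is removed, the value becomes *tracked*: we correct its count from the list, and update the count at each later removal served by the snapshot. This detects exactly the loss of last supports. For each neighbor of $j$, the cost is $O(d)$, plus $O(K)$ per tracked value.

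*Scheduling.* A test is *active* if its queue is non empty. We advance each active test until its queue is empty or it *waits* on a variable $j$. The latter means that its next removal is from $D^t_j$ and it has no snapshot for $j$ with budget left. When all $m$ active tests wait, at least $q=\lceil m/n\rceil$ of them wait on the same variable. We find such a variable by keeping the variables in buckets indexed by their number of waiting tests. Since $m\le nd$, we have $q\le d$. We give $q$ of these tests a snapshot with budget $K=\lceil dq^{-\theta}\rceil$, and continue. This schedule does not depend on the random choices.

*Cost of one test.* Consider a test $t$ that receives a snapshot, and let $m_t$ be the least value of $m$ at which it does. All its snapshots satisfy $q^{-\theta}\le(n/m_t)^\theta$. Fix an ordered pair $(i,j)$ of neighbors. By Property 3, the share of $t$ in the computation of a snapshot is
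$$O(d^2q^{-2\theta}\log^2d)=O\big(K\,d\,(n/m_t)^\theta\log^2d\big).$$
This also covers the $O(d)$ term above. The budgets of the snapshots for $t$ and $j$ sum to at most $2d$, because all but the last are used up.

By Property 2, each value $(i,a)$ is tracked in $O(\log d)$ snapshots in expectation. Each time, it costs $O(K)=O(d(n/m_t)^\theta)$. Sorting the values reported for $(i,j)$ costs $O(d\log d)$ overall. Summing over the pairs $(i,j)$, the expected cost of $t$ is
$$O\big(ed^2(n/m_t)^\theta\log^2d\big).$$

*Cost of all tests.* During a pass the set of active tests only shrinks. So in each pass, at most $x$ tests receive a snapshot at a time when $m\le x$. Hence at most $rx$ tests have $m_t\le x$, and the $s$-th smallest $m_t$ is at least $s/r$. Therefore
$$\sum_t(n/m_t)^\theta\le\sum_{s=1}^{nd}(nr/s)^\theta=O(nd^{1-\theta}r^\theta),$$
which gives the general bound. The numerical bound follows with $\omega=2.252$. To decide SAC, check AC and run the first pass only. □

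## 6. Unlimited Propagation

Theorem 3 gains nothing when $r\ge d$, since too few tests may be active together. Path consistency raises the same difficulty. Both reduce to the following problem.

*Disjointness monitoring.* We are given subsets $A_1,\dots,A_d$ and $B_1,\dots,B_d$ of $[d]$. Elements are then deleted, each time from one of these sets. The sequence of deletions is fixed in advance but revealed one step at a time. We must report the pairs $(x,y)$ with $A_x\cap B_y=\emptyset$ initially, and after each deletion the pairs that have just become disjoint.

Our plan is to list each intersection once, when it has become small but is still far from empty. Sampling will indicate the right moment. The main task is to compute such a list in much less time than $d$.

In this section $d$ is sufficiently large, and
$$\beta=2^{\lfloor\delta\sqrt{\log_2 d}\rfloor},\qquad L=\beta^6,\qquad\kappa=d/\beta^3,$$
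where $\delta>0$ is a small absolute constant. We cut $[d]$ into *blocks* of $\beta$ consecutive elements, the last one possibly shorter.

### 6.1 Listing Small Intersections

The first property adapts the method of Chan and Williams (2021).

**Property 4** *Let $S,S_1,\dots,S_L$ and $U$ be subsets of $[d]$. For $y\in U$, let $I_y\subseteq[L]$ and $Z_y=\bigcup_{t\in I_y}S_t$. The numbers $|(S\cap J)\setminus Z_y|$, for all $y\in U$ and all blocks $J$, can be computed deterministically in time $\tilde O(|U|d/\beta+d^{3/2})$.*

**Proof** Alon, Goldreich, Håstad, and Peralta (1992) construct, in time polynomial in $L\beta$, a multiset $\Sigma\subseteq\{0,1\}^L$ of size $O(L^2\beta^2)$ with the following property. For each non zero $z\in\{0,1\}^L$, the fraction of $\sigma\in\Sigma$ for which $\langle\sigma,z\rangle$ is odd is within $1/(8\beta)$ of $1/2$.

Let $\ell=O(\log\beta)$ be the least integer with $2^\ell>\beta|\Sigma|$. We use the modulus amplifying polynomial (Beigel & Tarui, 1994)
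$$F(u)=\sum_{s=\ell}^{2\ell-1}\binom{2\ell-1}{s}u^s(1-u)^{2\ell-1-s}.$$
It is divisible by $u^\ell$, and by the binomial theorem $1-F(u)$ is divisible by $(1-u)^\ell$. Modulo $2^\ell$, it is thus 0 for even $u$ and 1 for odd $u$. On $\{0,1\}^L$ we can write
$$Q(z)=\sum_{\sigma\in\Sigma}F(\langle\sigma,z\rangle)=\sum_{T\subseteq[L],\ |T|<2\ell}f_T\prod_{t\in T}z_t$$
with integer coefficients. There are at most $(L+1)^{2\ell}=2^{O(\log^2\beta)}$ terms. Inclusion–exclusion gives the $f_T$ modulo $2^\ell$ in time $2^{O(\log^2\beta)}$. We choose $\delta$ so that both quantities are at most $d^{0.08}$.

Let $z(y,w)$ have a 1 in position $t$ iff $t\in I_y$ and $w\in S_t$. This vector is non zero iff $w\in Z_y$. We have
$$\sum_{w\in S\cap J}Q(z(y,w))=\sum_T f_T\,[T\subseteq I_y]\cdot\big|\{w\in S\cap J: w\in S_t\text{ for all }t\in T\}\big|,$$
where the bracket is 1 if its condition holds and 0 otherwise. The right side is the entry $(y,J)$ of a matrix product with inner dimension at most $d^{0.08}$. With the $f_T$ reduced modulo $2^\ell$, the factors have entries of $O(\log d)$ bits and are built in time $\tilde O(d^{1.08})$. We cut the product into tiles of side $\lceil\sqrt d\rceil$ and apply (M3). This takes time $\tilde O((|U|+\sqrt d)(d/\beta+\sqrt d))$.

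Let $\nu$ be the number of pairs $(w,\sigma)$ with $w\in S\cap J$ and $\langle\sigma,z(y,w)\rangle$ odd. The computed entry is congruent to $\nu$ modulo $2^\ell$. Since $0\le\nu\le\beta|\Sigma|<2^\ell$, it determines $\nu$. Finally, $2\nu/|\Sigma|$ is within $1/4$ of $|S\cap J\cap Z_y|$. We round it and subtract the result from $|S\cap J|$. □

Suppose now that $B_1,\dots,B_d$ only lose elements. A *query* is a pair $(S,U)$ of subsets of $[d]$, and it asks for the sets $S\cap B_y$ with $y\in U$. It is *light* if all these sets have at most $\kappa$ elements.

**Property 5** *A sequence of $O(d\beta^3)$ light queries with $\sum|U|\le d^2$ can be answered online and deterministically in total time $\tilde O(d^3/\beta)$. A query that is not light is recognized in time $\tilde O(d^2)$.*

**Proof** We store some of the past sets $S$ as $S_1,S_2,\dots$. For each $y$ we keep a set $I_y$ of indices of stored sets, whose union is $Z_y$, and a list $Y_y\supseteq Z_y\cap B_y$. Initially all are empty. Deletions from $B_y$ preserve the inclusion.

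To answer a query, apply Property 4. Call $y\in U$ *covered* if $|S\setminus Z_y|\le d/\beta^2$. For a covered $y$, we scan $Y_y$ and the blocks that meet $S\setminus Z_y$. Every element of $S\cap B_y$ is found in one of them. For an uncovered $y$, we scan $[d]$. The answers show whether the query is light.

If it is light and at least $d/\beta^4$ indices were uncovered, we store $S$ under a new index $t$. For each uncovered $y$, we then add $t$ to $I_y$ and append $S\cap B_y$ to $Y_y$. This preserves the inclusion.

Each addition to $I_y$ enlarges $Z_y$ by more than $d/\beta^2$. Hence $|I_y|\le\beta^2$ and $|Y_y|\le\beta^2\kappa=d/\beta$. The number of stored sets is at most $d\beta^2/(d/\beta^4)=L$, as Property 4 requires. The costs are as follows.

- The calls to Property 4 take time $\tilde O(d^3/\beta+d^{5/2}\beta^3)$.
- A covered index costs $O(|Y_y|+\beta\cdot d/\beta^2)=O(d/\beta)$, which gives $O(d^3/\beta)$ in all.
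- Queries that store their set have at most $d\beta^2$ uncovered indices in all, which cost $O(d^2\beta^2)$.
- The other queries have $O(d\beta^3\cdot d/\beta^4)$ uncovered indices in all, which cost $O(d^3/\beta)$.

Since $\beta=d^{o(1)}$, the sum is $\tilde O(d^3/\beta)$. □

### 6.2 Strong PC and SAC

**Theorem 4** *Disjointness monitoring can be done without error in expected total time $d^3/2^{\Omega(\sqrt{\log d})}$.*

**Proof** Let $R$ contain each element of $[d]$ independently with probability $p=d^{-1/2}$. We maintain all the numbers $s(x,y)=|A_x\cap B_y\cap R|$. Deleting an element of $R$ from one set costs $O(d)$, so the expected total time, initialization included, is $O(d^{5/2})$.

A pair $(x,y)$ becomes *listed* when we compute $A_x\cap B_y$ explicitly. We then give it a counter, and link each element of the intersection to its occurrences in $A_x$ and $B_y$. The counter is kept exact in total time linear in the length of the list, and the pair is reported when the counter is zero. For an unlisted pair we require $s(x,y)>0$, which proves that it need not be reported.

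To *refresh* $A_x$, we apply Property 5 with $S=A_x$ and
$$U=\{y:(x,y)\text{ is unlisted and }s(x,y)\le p\kappa/2\}.$$
These pairs become listed. A set $B_y$ is refreshed symmetrically, with a second instance of Property 5. We refresh all the $A_x$ initially. Afterwards, each set is refreshed after every $\lfloor\kappa/16\rfloor$ deletions from it. There are $O(d\beta^3)$ queries, and each pair occurs in at most one.

If a query is not light, or an unlisted pair is left with $s(x,y)=0$, we *fall back*. We list all remaining pairs by scanning and make no more queries, at a total cost of $O(d^3)$. The reports are therefore always correct.

We show that falling back is unlikely. At most $d^2(d+1)$ sets $W$ ever occur as intersections, and they do not depend on $R$. Moreover $p\kappa\ge d^{1/3}$. By the Chernoff bounds, with probability at least $1-1/d$ all these sets satisfy:

1. if $|W|>\kappa$, then $|W\cap R|>p\kappa/2$;
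2. if $|W|\le\kappa/4$, then $|W\cap R|\le p\kappa/2$;
3. if $|W|\ge\kappa/8$, then $W\cap R\ne\emptyset$.

Assume this holds. By (1), every query is light. Consider an unlisted pair $(x,y)$ and the latest refresh of either $A_x$ or $B_y$. The pair was not listed then, so by (2) its intersection had more than $\kappa/4$ elements. Each of the two sets has since lost at most $\kappa/16$ elements. The intersection still has at least $\kappa/8$ elements, and $s(x,y)>0$ by (3). So we never fall back.

In this case the lists have total length at most $d^2\kappa$, and the queries take time $\tilde O(d^3/\beta)$. Falling back adds $O(d^2)$ to the expectation. □

**Theorem 5** *On any CN, strong PC can be enforced in expected time $n^3d^3/2^{\Omega(\sqrt{\log d})}$, and SAC in expected time $end^3/2^{\Omega(\sqrt{\log d})}$.*

**Proof** For strong PC, add the missing universal constraints. For each ordered triple $(i,j,k)$ of distinct variables, monitor the sets
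$$A_a=\{w\in D_k:C_{ik}(a,w)\},\qquad B_b=\{w\in D_k:C_{jk}(b,w)\}.$$
A reported pair has no witness in $k$. If $C_{ij}$ still allows it, we queue it for removal. Removing a pair causes one deletion in each of $O(n)$ monitors.

When the queue is empty, every allowed pair has a witness in every third variable. A value with no support on some constraint then occurs in no allowed pair. Deleting these values leaves a strongly path consistent network, unless a domain becomes empty. Every removal was necessary.

For SAC, run the tests of Section 5 without snapshots. For each variable $h$ and each ordered pair $(i,j)$ of neighbors, monitor the sets
$$A_a=D_j^{t}\ \text{ for the test } t \text{ of } (h,a),\qquad B_b=\{w:C_{ij}(b,w)\}.$$
The pair $(a,b)$ is reported exactly when $(i,b)$ has no support left on $C_{ij}$ in that test. There are $2en$ monitors.

In both algorithms, unused indices receive empty sets. Monitors are served in a fixed order and sort their reports, at a cost of $O(d^2\log d)$ each. Since the reports are always correct, the deletions sent to each monitor are determined by the input. Theorem 4 therefore applies to each of them. □

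### 6.3 Discussion

Matrix multiplication is not incidental to these results. Given a graph with vertex set $V$, take three variables $i,j,k$ with domain $V\cup\{*\}$. Two vertices are compatible iff they are adjacent. The value $(i,*)$ is compatible with everything. The values $(j,*)$ and $(k,*)$ are compatible with everything except the vertices in $D_i$. Every value is then in a solution, except the vertices of $D_i$ that lie in no triangle of the graph, and PIC deletes these.

Enforcing PIC, Max-RPC, SAC or strong PC on three variables thus detects triangles. By the reduction of Vassilevska Williams and Williams (2018), any method that does so in time $O(d^{3-\varepsilon})$ gives a Boolean matrix multiplication algorithm with exponent below 3.

There is also an obstacle to a polynomial gain in Theorem 4. Let the $B_y$ be the rows of a Boolean matrix, and let each $A_x$ be $[d]$. When the $x$-th of $d$ vectors arrives, delete its zero coordinates from $A_x$. The reports give the Boolean product of the matrix by this vector. Monitoring in time $O(d^{3-\varepsilon})$ would therefore refute the online matrix-vector conjecture (Henzinger et al., 2015). This limits our method, but it is not a lower bound for strong PC or SAC, whose whole input is known in advance.

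Finally, our algorithms generally need more space than the classical ones, and the fastest matrix routines have very large constants. We make no claim about cpu time on networks of practical size.

## 7. Conclusion

We examined six time bounds that have been regarded as optimal, and we improved all except that of arc consistency. The gain is polynomial in $d$ for PIC, for Max-RPC, for deciding SAC, and for RPC on dense networks with $n\ge d$. It is also polynomial for enforcing SAC when at most $d^{1-\varepsilon}$ passes are needed. For enforcing SAC in general, and for strong path consistency, it is $2^{\Omega(\sqrt{\log d})}$. Whether these last two tasks admit an exponent of $d$ below 3 remains open.

## References

Alman, J., Duan, R., Vassilevska Williams, V., Xu, Y., Xu, Z., & Zhou, R. (2025). More asymmetry yields faster matrix multiplication. In *Proceedings of SODA-25*.

Alman, J., Nogler, J., & Vassilevska Williams, V. (2026). Subquadratic time matrix multiplication data structures beyond the dual exponent, with applications. arXiv:2612.46974.

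Alman, J., & Vassilevska Williams, V. (2026). Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

Alon, N., Goldreich, O., Håstad, J., & Peralta, R. (1992). Simple constructions of almost $k$-wise independent random variables. *Random Structures and Algorithms, 3(3)*, 289–304.

Balafoutis, T., Paparrizou, A., Stergiou, K., & Walsh, T. (2010). Improving the performance of maxRPC. arXiv:1008.5189.

Beigel, R., & Tarui, J. (1994). On ACC. *Computational Complexity, 4*, 350–366.

Bessière, C. (1994). Arc-consistency and arc-consistency again. *Artificial Intelligence, 65*, 179–190.

Bessière, C., Cardon, S., Debruyne, R., & Lecoutre, C. (2011). Efficient algorithms for singleton arc consistency. *Constraints, 16*, 25–53.

Bessière, C., & Debruyne, R. (2005). Optimal and suboptimal singleton arc consistency algorithms. In *Proceedings of IJCAI-05*.

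Chan, T., & Williams, R. (2021). Deterministic APSP, orthogonal vectors, and more: Quickly derandomizing Razborov–Smolensky. *ACM Transactions on Algorithms, 17(1)*.

Coppersmith, D. (1982). Rapid multiplication of rectangular matrices. *SIAM Journal on Computing, 11(3)*, 467–471.

Debruyne, R. (2000). A property of path inverse consistency leading to an optimal algorithm. In *Proceedings of ECAI-00*, pp. 88–92.

Debruyne, R., & Bessière, C. (1997). From restricted path consistency to max-restricted path consistency. In *Proceedings of CP-97*, pp. 312–326.

Debruyne, R., & Bessière, C. (2001). Domain filtering consistencies. *Journal of Artificial Intelligence Research, 14*, 205–230. arXiv:1106.0671.

Han, C., & Lee, C. (1988). Comments on Mohr and Henderson's path consistency algorithm. *Artificial Intelligence, 36*, 125–130.

Henzinger, M., Krinninger, S., Nanongkai, D., & Saranurak, T. (2015). Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. In *Proceedings of STOC-15*.

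Kratsch, D., & Spinrad, J. (2006). Between $O(nm)$ and $O(n^\alpha)$. *SIAM Journal on Computing, 36(2)*, 310–325.

Larsen, K. G., & Williams, R. (2017). Faster online matrix-vector multiplication. In *Proceedings of SODA-17*. arXiv:1605.01695.

Lecoutre, C., & Vion, J. (2008). Enforcing arc consistency using bitwise operations. *Constraint Programming Letters, 2*, 21–35.

Mohr, R., & Henderson, T. (1986). Arc and path consistency revisited. *Artificial Intelligence, 28*, 225–233.

Nogler, J., Totschnig, A., & Vassilevska Williams, V. (2026). Asteroidal triples and friends in (likely necessary) matrix multiplication time. arXiv:2610.22133.

OpenAI (2026). An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math.

Sankowski, P. (2004). Dynamic transitive closure via dynamic matrix inverse. In *Proceedings of FOCS-04*.

Seidel, R. (1995). On the all-pairs-shortest-path problem in unweighted undirected graphs. *Journal of Computer and System Sciences, 51(3)*, 400–403.

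Strassen, V. (1969). Gaussian elimination is not optimal. *Numerische Mathematik, 13*, 354–356.

Vassilevska Williams, V., & Williams, R. (2018). Subcubic equivalences between path, matrix, and triangle problems. *Journal of the ACM, 65(5)*.
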